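\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\keff}{\kappa_{\mathrm{eff}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Screening in closed-loop particle approximations of MFGs]{Logarithmic screening in the closed-loop particle approximation of one-dimensional Mean-Field-Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

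\begin{abstract}
We consider $N$ agents on the circle, each paying a congestion cost computed from its $n$ nearest neighbors on either side.
For $n=1$, this is the particle game proposed by Di Francesco, Duisembay, Gomes, and Ribeiro for the first-order planning problem in Mean-Field-Games (MFGs).
We take the cost to be quadratic in the spacing and determine the limit of the closed-loop Nash equilibria, for arbitrary initial and terminal measures and every $n=o(N)$.
The limit is an MFG whose coupling is divided by $(1+\frac{\log N}{2\pi d_n})^2$, where $d_n^2=(n+1)(2n+1)/12$.
Hence, closed-loop equilibria converge to the intended MFG if and only if $n/\log N\to\infty$, although open-loop equilibria always do.
For nearest neighbors, congestion is weakened by the factor $2\pi^2/\log^2N$ and disappears in the limit.
First, we reduce the Nash system to a scalar nonlocal Riccati equation.
Next, we find its long-time behavior by an induction over frequencies.
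Finally, we prove estimates that are uniform in the frequency and pass to the limit.
\end{abstract}

\maketitle

\section{Introduction}

Mean-field games, introduced in \cite{LL,HMC}, are meant to describe Nash equilibria of differential games with many agents.
A game with finitely many agents has two standard notions of equilibrium.
In an \emph{open-loop} equilibrium, each agent takes the trajectories of the others as given.
In a \emph{closed-loop} equilibrium, agents observe the current state, so each one anticipates how the others respond to its moves.
Under mean-field interactions, this response is negligible, and the two notions are expected to share a limit.
Here, we ask whether this remains true when a local coupling arises from interactions between neighbors.

Let $\T=\R/\Z$ and $T>0$. We fix a preferred density $\rho_*>0$ and work with the congestion cost and coupling
\begin{equation}\label{eq:G}
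G(\rho)=\frac12\Big(\frac1\rho-\frac1{\rho_*}\Big)^2,\qquad g(m)=(mG(m))'=\frac12\Big(\frac1{\rho_*^2}-\frac1{m^2}\Big).
\end{equation}
Because $g$ is increasing, the following planning problem is monotone in the sense of Lasry and Lions.

\begin{prob}\label{prob:mfg}
Given $\kappa\ge0$ and probability measures $m_0,m_T$ on $\T$, find $(u,m)$, with $m$ and $u_x$ periodic in $x$, such that
\begin{equation}\label{eq:mfg}
\begin{cases}
-u_t+\frac12u_x^2=\kappa g(m),\\
m_t-(mu_x)_x=0,
\end{cases}
\qquad m(\cdot,0)=m_0,\quad m(\cdot,T)=m_T.
\end{equation}
\end{prob}

We fix quantile functions $X_0,X_T:\R\to\R$ of $m_0,m_T$.
These are non-decreasing, satisfy $X(z+1)=X(z)+1$, and push the Lebesgue measure on $(0,1)$ to $m_0,m_T$ modulo $1$.
The agent with label $z$ travels from $X_0(z)$ to $X_T(z)$.
In the quantile variable, \eqref{eq:mfg} becomes an elliptic equation \cite{DDGR,CMP}.
For the coupling \eqref{eq:G}, as for the Chaplygin gas, this equation is linear: $X_{tt}+\kappa X_{zz}=0$.
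Let $X^\kappa$ be its solution with data $X_0,X_T$. The Fourier coefficients of $X^\kappa(z,t)-z$ are
\begin{equation}\label{eq:X}
\hat X_j(t)=\frac{\sinh(\omega_j(T-t))}{\sinh(\omega_jT)}\hat X_j(0)+\frac{\sinh(\omega_jt)}{\sinh(\omega_jT)}\hat X_j(T),\qquad \omega_j=2\pi|j|\sqrt\kappa,
\end{equation}
with linear interpolation if $\omega_j=0$.
Let $m^\kappa(\cdot,t)$ be the measure with quantile function $X^\kappa(\cdot,t)$.
If $\kappa>0$, then $X^\kappa_z$ is smooth and positive for $0<t<T$ by the maximum principle, and the relations $m(X^\kappa,t)=1/X^\kappa_z$, $u_x(X^\kappa,t)=-X^\kappa_t$ give a solution of Problem \ref{prob:mfg}.
The constant $\int_\T u_x\,dx$ depends on the labeling, and it vanishes if, for instance, $X_0$ and $X_T$ are odd.
If $\kappa=0$, the agents ignore one another and move at constant speed.

Di Francesco, Duisembay, Gomes, and Ribeiro \cite{DDGR} proposed to approximate the planning problem by a game in which each agent infers the density from the gaps to its two neighbors.
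They studied its open-loop equilibria and proved existence, uniqueness, and a discrete displacement convexity property.
We let each agent use $n$ neighbors on either side, where $2n<N$.
For $x\in\R^N$, extended by $x_{i+N}=x_i+1$, the densities $R_i^\pm$ perceived by agent $i$ are defined by
\[
\frac1{R_i^\pm}=\pm\frac{2N}{n(n+1)}\sum_{j=1}^n(x_{i\pm j}-x_i).
\]
Its running cost is
\[
f^i(x)=\kappa w_n\big(G(R_i^-)+G(R_i^+)\big),\qquad w_n=\frac{3(n+1)}{2(2n+1)}.
\]
The weight $w_n$ makes the open-loop limit independent of $n$. Because $w_1=1$, the case $n=1$ is the cost in \cite{DDGR}.
Neighbors are determined by labels, and $f^i$ is a polynomial on all of $\R^N$.
We impose the terminal positions through a penalty, and we allow for noise.

\begin{prob}\label{prob:game}
Let $\kappa>0$, $\beta,\sigma\ge0$, $x_i^0=X_0(i/N)$, and $x_i^T=X_T(i/N)$.
The states evolve by $dx_i=v_i(t,x)\,dt+\sigma\,dW_i$, $x_i(0)=x_i^0$, with independent Brownian motions $W_i$.
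Find feedbacks $v_1,\dots,v_N$ such that each $v_i$ minimizes
\[
\E\Big[\int_0^T\Big(\frac12v_i^2+f^i(x)\Big)dt+\frac\beta2\big(x_i(T)-x_i^T\big)^2\Big]
\]
when the other feedbacks are held fixed.
\end{prob}

Dynamic programming leads to the Nash system
\begin{equation}\label{eq:nash}
-\partial_tu^i-\frac{\sigma^2}2\Delta u^i+\frac12(\partial_iu^i)^2+\sum_{j\ne i}\partial_ju^j\,\partial_ju^i=f^i,\qquad u^i(T,x)=\frac\beta2(x_i-x_i^T)^2.
\end{equation}
In Section \ref{sec:exist}, we check that \eqref{eq:nash} has exactly one solution that is quadratic in $x$. If $\sigma>0$, it is the only classical solution whose gradient grows at most linearly.
By the usual verification argument \cite{BO}, the feedbacks $v_i=-\partial_iu^i$ solve Problem \ref{prob:game} from every initial time and state, and they do not depend on $\sigma$.
We call them \emph{the closed-loop equilibrium}.

The convergence of closed-loop equilibria is well understood for smooth nonlocal couplings with noise \cite{CDLL,La}.
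In \cite{Ca}, Cardaliaguet obtained a second-order MFG with local coupling from interactions that concentrate slowly as $N$ grows.
Deterministic games with distributed open-loop strategies were treated in \cite{FS}.
For displacement monotone games, it was shown in \cite{CJR} that the two notions of equilibrium are close if individual interactions are weak.
Lacker and Soret \cite{LS} solved a linear-quadratic game with terminal costs on transitive graphs and found that the mean-field limit holds exactly when the degree diverges.
We borrow from them the idea of expressing the equilibrium through the spectral measure of the graph Laplacian; see \cite{HLZ,CR} for related models.
In \cite{LS,HLZ,CR}, the interaction has a fixed strength, whereas a local coupling forces a strength of order $N^2/n^2$.
Such a scaling appears in \cite{HC}, where approximate equilibria are built for networks with a large population at each node.

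The closest precedent for our result is the Dyson game of Carmona, Cerenzia, and Palmer \cite{CCP}.
That game is ergodic, has inverse-square costs between all pairs, and is explicitly solvable.
Its open-loop and closed-loop equilibria are Dyson Brownian motions whose repulsion parameters differ, and the difference persists as $N\to\infty$.
Problem \ref{prob:game} has no explicit solution known to us, and the discrepancy we find is of a different kind: it builds up over all scales between $n/N$ and $1$.

We let $n,\beta,\sigma,\kappa$ depend on $N$, and we set
\[
d_n^2=\frac{(n+1)(2n+1)}{12},\qquad \varrho=\frac1{\pi d_n}<1,\qquad \ell(h)=1+\frac\varrho2\log h\quad(h\ge1).
\]
Our assumptions, as $N\to\infty$, are the following.
\begin{itemize}
\item[(A1)] $n/N\to0$.
\item[(A2)] $\beta\to\infty$ and $\sigma\to0$, at arbitrary rates.
\item[(A3)] $\kappa$ is bounded away from $0$, and $\kappa/\ell(N)^2\to\keff\in[0,\infty)$.
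\end{itemize}

\begin{thm}\label{thm:main}
Assume (A1)--(A3). Let $x(t)$ be the trajectory of the closed-loop equilibrium, and let $X_N(z,t)=x_i(t)$ for $z\in(\frac{i-1}N,\frac iN]$.
Then, for all probability measures $m_0,m_T$,
\begin{equation}\label{eq:main}
\sup_{0\le t\le T}\E\,\big\|X_N(\cdot,t)-X^{\keff}(\cdot,t)\big\|_{L^2(0,1)}^2\to0.
\end{equation}
If, in addition, $\sigma=0$ and $m_0,m_T$ have positive Lipschitz densities, then
\begin{equation}\label{eq:gaps}
\max_{i,t}\big|N(x_i(t)-x_{i-1}(t))-X^{\keff}_z(i/N,t)\big|\to0,
\end{equation}
and the agents never meet when $N$ is large.
\end{thm}

The norm in \eqref{eq:main} bounds the Wasserstein distance between the empirical measure and $m^{\keff}(\cdot,t)$.
For a fixed coupling, we therefore obtain the exact number of neighbors needed for the MFG description to be valid.

\begin{cor}\label{cor:main}
Fix $\kappa>0$ and assume (A1)--(A2).
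If $(\log N)/n\to\vartheta\in[0,\infty]$, the empirical measures of the closed-loop equilibria converge to $m^{\keff}$, where
\[
\keff=\kappa\Big(1+\frac{\sqrt6}{2\pi}\vartheta\Big)^{-2}.
\]
Unless $m_0$ and $m_T$ are both uniform, they converge to $m^\kappa$ if and only if $n/\log N\to\infty$.
In contrast, for $\sigma=0$, the open-loop equilibria converge to $m^\kappa$ for every $n$ satisfying (A1).
\end{cor}

In particular, a diverging number of neighbors is not enough.
For the nearest-neighbor game of \cite{DDGR}, we have $\ell(N)^{-2}\sim2\pi^2/\log^2N$.
The closed-loop limit is then free motion, and one must multiply the cost by $\log^2N/(2\pi^2)$ to recover Problem \ref{prob:mfg}.
The mechanism is that an agent who steps away from a crowd is followed by its neighbors, who are followed by theirs, so the step buys almost no space.

Section \ref{sec:formal} contains the optimality conditions and a formal derivation of $\ell$.
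Section \ref{sec:exist} reduces \eqref{eq:nash} to a scalar Riccati equation.
In Section \ref{sec:comp}, we build barriers for this equation, and in Section \ref{sec:screen}, we use them to identify the effective coupling.
The uniform estimates of Section \ref{sec:unif} handle rough data.
We prove Theorem \ref{thm:main} and Corollary \ref{cor:main} in Section \ref{sec:limit}.

\section{Optimality conditions and formal limit}\label{sec:formal}

\subsection{Even and odd parts of the cost}
Let $q_i=x_i-i/N$, which is $N$-periodic in $i$, and define
\[
(\Lambda q)_i=q_i-\frac1{2n}\sum_{j=1}^n(q_{i+j}+q_{i-j}),\qquad \nu=\frac{\sqrt\kappa\,N}{d_n}.
\]
Because $1/R_i^+-1/R_i^-=-\frac{4N}{n+1}(\Lambda q)_i$, we have
\begin{equation}\label{eq:split}
f^i=\frac{\nu^2}2(\Lambda q)_i^2+\nu^2O^i(q),\qquad \nu^2O^i=\frac{\kappa w_n}4\Big(\frac1{R_i^+}+\frac1{R_i^-}-\frac2{\rho_*}\Big)^2.
\end{equation}
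The function $O^i$ depends only on the differences $q_{i+j}-q_{i-j}$, that is, on the part of $q$ that is odd about $i$.

The matrix $\Lambda$ is symmetric and circulant. It acts on the $j$-th discrete Fourier mode by $\la_j=\la(2\pi j/N)$, where
\[
\la(\xi)=\frac1n\sum_{l=1}^n(1-\cos l\xi)=d_n^2\xi^2\big(1+O(n^2\xi^2)\big).
\]
Let $\mu=\frac1N\sum_j\delta_{\la_j}$, and write $\av{\cdot}$ for integration against $\mu$.
This measure lives on $[0,2]$, and $\av{\la}=1$.

\subsection{Open-loop equilibria}\label{sub:open}
Let $\sigma=0$. Each agent's cost is strictly convex in its own trajectory, and $O^i$ does not depend on $q_i$.
Hence, the open-loop equilibrium is characterized by $q_{tt}=\nu^2\Lambda q$, $q(0)=q^0$, and $q_t(T)=-\beta(q(T)-q^T)$.
By the maximum principle, each Fourier coefficient of $q(t)$ is a combination of those of $q^0$ and $q^T$ with weights in $[0,1]$.
For fixed $\kappa$ and $j$, we have $\nu^2\la_j\to(2\pi j)^2\kappa$, so these weights converge to the ones in \eqref{eq:X}.

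\subsection{Closed-loop equilibria}
We use the fast backward time $\tau=\nu(T-t)$, and we set $\cT=\nu T$ and $\gamma=\beta/\nu$.
A dot denotes $\partial_\tau$.
As we show in Section \ref{sec:exist}, the closed-loop equilibrium is governed by a function $P(\tau,\la,\la')$, with $\la,\la'\in[0,2]$, that solves
\begin{equation}\label{eq:ric}
\dot P=\la\la'+kk'-(k+k')P,\qquad P|_{\tau=0}=\gamma,\qquad k(\tau,\la)=\av{P(\tau,\la,\cdot)}.
\end{equation}
From now on, a prime on a function of $\la$ means evaluation at $\la'$; thus, $k=k(\tau,\la)$ and $k'=k(\tau,\la')$.
The number $k$ is the rate at which the feedback damps the mode $\la$.

The following computation is formal and is not used in the proofs.
A stationary solution of \eqref{eq:ric} satisfies $k^2S=\la\av{\la'/(k+k')}$, where $S=\av{1/(k+k')}$.
For small $\la$, the right-hand side is close to $\la\av{\la'/k'}$, and a sum rule gives $\av{\la'/k'}=1$.
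Hence, $k\approx\sqrt{\la/S}$, while the open-loop rate is $\sqrt\la$. The coupling is thus divided by $S$.
The variable $\sqrt\la$ has density $\varrho$ near $0$, so $S$ increases by $\varrho\sqrt S$ per unit of $\log(1/\sqrt\la)$.
This suggests that $\sqrt S\approx\ell(1/\sqrt\la)$, which is about $\ell(N)$ for macroscopic modes.

\section{Existence and uniqueness results}\label{sec:exist}

Along with \eqref{eq:ric}, we consider, for fixed $\la$, the linear system for $\zeta(\tau)$ and $Z(\tau,\la')$
\begin{equation}\label{eq:lin}
\dot\zeta=\av Z,\qquad \dot Z=\la\la'\zeta+k'(\av Z-Z).
\end{equation}
If $k\ge0$, the equation $\dot Z=k'(\av Z-Z)$ preserves order and constants. We refer to this as the maximum principle.

\begin{lem}\label{lem:ric}
For every $\gamma\ge0$, equation \eqref{eq:ric} has a unique solution in $C^1([0,\infty);C([0,2]^2))$.
It is symmetric and satisfies $0\le P\le1/\tau+2\la\tau$. Moreover,
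\begin{equation}\label{eq:rough}
\la/7\le k\le3,\qquad P\le17\qquad\text{for }\tau\ge2.
\end{equation}
\end{lem}

\begin{proof}
Local existence and uniqueness are standard, and uniqueness gives symmetry.
If we replace $kk'$ by $|kk'|$, the solution is non-negative by Duhamel's formula, so it solves \eqref{eq:ric}. Thus, $P\ge0$.
Let $\varphi(\tau)=\exp\int_0^\tau k(r,\la)\,dr$.
Then, $(\varphi,\varphi P(\cdot,\la,\cdot))$ solves \eqref{eq:lin} with initial value $(1,\gamma)$.
The maximum principle gives $\gamma\le\varphi P\le\gamma+2\la\tau\varphi$, and hence $\varphi\ge1+\gamma\tau$.
Therefore, $P\le\min\{\gamma,1/\tau\}+2\la\tau$, and the solution is global.

Averaging \eqref{eq:ric} twice, we get $\partial_\tau\av k=1+\av k^2-2\av{k^2}\le1-\av k^2$, so $\av k\le\coth\tau$.
Averaging once, we get $\dot k\le2+k\coth\tau-k^2$, so $k\le2\coth\tau$.
For $\tau\ge1$, it follows that $k\le3$ and $\dot P\ge\la\la'-6P$.
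Hence, $P\ge\la\la'/7$ and $k\ge\la/7$ for $\tau\ge2$.
For such $\tau$, we have $\la\la'+kk'\le17k'$. Because $P\le17$ at $\tau=2$, this bound persists.
\end{proof}

For each $\la$, let $\varphi$ be as in the preceding proof, and let $(\psi,Z^\psi)$ solve \eqref{eq:lin} with initial value $(1,0)$. Define
\[
\chi(\tau)=\psi(\tau)-\psi(\cT)\frac{\varphi(\tau)}{\varphi(\cT)}.
\]

\begin{pro}\label{pro:nash}
System \eqref{eq:nash} has exactly one solution that is quadratic in $x$.
If $\sigma>0$, it is the only classical solution with $|\nabla u^i|\le C(1+|x|)$.
The feedback is independent of $\sigma$, and its linear part is $-\nu k(\tau,\Lambda)$.
The discrete Fourier coefficients of the equilibrium satisfy
\begin{equation}\label{eq:modes}
\E\,\hat q_j(t)=\frac{\varphi(\tau)}{\varphi(\cT)}\,\hat q_j^{\,0}+\chi(\tau)\,\hat q_j^{\,T},\qquad\la=\la_j,\quad\tau=\nu(T-t).
\end{equation}
\end{pro}

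\begin{proof}
For a quadratic solution, let $D^i(\tau)$ be the Hessian of $u^i/\nu$, and let $K$ be the matrix with rows $e_i^\top D^i$.
By \eqref{eq:split}, the quadratic terms of \eqref{eq:nash} give
\begin{equation}\label{eq:hess}
\dot D^i=\Lambda e_ie_i^\top\Lambda+\nabla^2O^i+K^\top e_ie_i^\top K-K^\top D^i-D^iK,\qquad D^i(0)=\gamma e_ie_i^\top.
\end{equation}
Given the Hessians, the linear terms solve a linear system of ODEs, and the constant terms follow by integration.
Only the latter depend on $\sigma$.
Hence, there is at most one quadratic solution, and it suffices to solve \eqref{eq:hess}.

Let $\Pi_\la$ be the spectral projections of $\Lambda$.
They commute with all reflections of $\Z/N\Z$, and $(\Pi_\la)_{ii}=\mu(\{\la\})$.
Set $K=k(\tau,\Lambda)$ and
\[
D^i=\sum_{\la,\la'}P(\tau,\la,\la')\,\Pi_\la e_ie_i^\top\Pi_{\la'}+D^i_o,\qquad \dot D^i_o=\nabla^2O^i-KD^i_o-D^i_oK,\quad D^i_o(0)=0.
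\]
The vectors that are even about $i$ are preserved by $K$ and annihilated by $\nabla^2O^i$.
Thus, the symmetric matrix $D^i_o$ annihilates them, and in particular $e_i^\top D^i_o=0$.
It follows that $e_i^\top D^i=e_i^\top K$. Then, \eqref{eq:ric} gives \eqref{eq:hess}.

Because the feedback is affine, $\E q$ is the trajectory for $\sigma=0$.
Along this trajectory, let $p^i=\nabla u^i/\nu$. Then, $\dot q_i=p^i_i$, and differentiating \eqref{eq:nash} yields
\[
\dot p^i=(\Lambda q)_i\Lambda e_i+\nabla O^i+p^i_iKe_i-Kp^i.
\]
Let $Z_i(\la')=\Pi_{\la'}e_i\cdot p^i/\mu(\{\la'\})$.
Because $\Pi_{\la'}e_i$ is even about $i$ and $\nabla O^i$ is odd,
\[
\dot q_i=\av{Z_i},\qquad\dot Z_i=\la'(\Lambda q)_i+k'(\av{Z_i}-Z_i),\qquad Z_i=\gamma(q_i-q_i^T)\ \text{ at }\tau=0.
\]
Thus, the $j$-th Fourier mode solves \eqref{eq:lin} with $\la=\la_j$ and has the form $c\varphi+\hat q_j^{\,T}\psi$.
The condition at $\tau=\cT$ determines $c$ and gives \eqref{eq:modes}.

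Finally, let $\sigma>0$, and let $w$ be the difference of two solutions with gradients of linear growth.
Then, $w$ grows at most quadratically, $w(T)=0$, and $|\partial_tw+\frac{\sigma^2}2\Delta w|\le C(1+|x|)|\nabla w|$.
For large $L$, integration by parts and Young's inequality show that $\int|w|^2e^{-(1+L(T-t))(1+|x|^2)}dx$ is non-decreasing in $t$ on $[T-1/L,T]$.
Hence, $w=0$ there, and we iterate.
\end{proof}

For $\tau\ge r\ge0$, let $U(\tau,r)$ be the function of $\la'$ that solves
\[
\partial_\tau U=\la'+k'(\av U-U),\qquad U(r,r)=0.
\]
By the maximum principle, for $r\le r_1\le\tau$,
\begin{equation}\label{eq:Umon}
0\le U(\tau,r_1)\le U(\tau,r)\le U(\tau,r_1)+2(r_1-r).
\end{equation}
If $Z(0)$ is constant in $\la'$, the solution of \eqref{eq:lin} satisfies
\begin{equation}\label{eq:volt}
Z(\tau)=Z(0)+\la\Big[\zeta(0)U(\tau,0)+\int_0^\tau\dot\zeta(r)U(\tau,r)\,dr\Big],
\end{equation}
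since both sides solve the same equation.
Averaging \eqref{eq:volt} gives a Volterra equation for $\dot\zeta$. If $\av{U(\tau,r)}=\alpha(\tau-r)$, it reduces to $\ddot\zeta=\alpha\la\zeta$.
Our main task is therefore to find the growth of $U$.

\section{Comparison estimates}\label{sec:comp}

In this section, $\tau_1\ge2$, $\omega>0$, and $a,b,y$ are non-negative functions on the finite set $\operatorname{supp}\mu$.
We allow $b$ to take the value $+\infty$.
The first two lemmas turn bounds on the rates of the other modes into a bound on the rate of a given mode $\la\in[0,2]$.
In both proofs, $p(\tau,\la')=P(\tau,\la,\la')$, so that $k=\av p$.

\begin{lem}\label{lem:low}
Let $0<\eta\le1$ and $\la y<\eta\omega$.
Suppose that, for $\tau\ge\tau_1$, we have $k'\ge a'$ and $(\omega+k')y'\le\la'$, and that $k'\ge2\omega$ wherever $y'>0$. If
\[
\la\av y\ge(1+\eta)\omega^2\av{\frac1{\omega+a}},
\]
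then $k(\tau,\la)\ge\omega$ for $\tau\ge\tau_1+2/(\eta\omega)$.
\end{lem}

\begin{proof}
Let
\[
\Gamma(\tau)=\min\{\omega,\,-\eta\omega+\eta\omega^2(\tau-\tau_1)\},\qquad H=\frac{\Gamma a'-\eta\omega^2}{\omega+a'},\qquad V=\la y'+H.
\]
Then, $\Gamma-H=(\Gamma\omega+\eta\omega^2)/(\omega+a')\ge0$, and the hypothesis gives $\av V\ge\Gamma$.
Moreover, $V\le k'$. Indeed, $V\le a'$ where $y'=0$, and $V\le2\omega$ elsewhere.
At time $\tau_1$, we have $V=\la y'-\eta\omega<0\le p$.

Suppose that $p$ touches $V$ for the first time at some $(\tau,\la')$.
There, $k\ge\Gamma$ and $0\le V\le k'$. Hence,
\[
\dot p=\la\la'+k(k'-V)-k'V\ge\la\la'+\Gamma k'-(\omega+k')V\ge k'(\Gamma-H)-\omega H.
\]
The last expression is at least $a'(\Gamma-H)-\omega H=\eta\omega^2$, which exceeds the left derivative of $V$.
This is a contradiction. Thus, $p>V$ and $k\ge\Gamma$ for all $\tau\ge\tau_1$.
\end{proof}

\begin{lem}\label{lem:up}
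Suppose that, for $\tau\ge\tau_1$, we have $k'\le b'$, $\la'\le k'y'$, and $k(\tau,\la)\ge\omega_0>0$. If
\[
\la\av y\le\omega^2\av{\frac1{\omega+b}},
\]
then $k(\tau,\la)\le\omega+18e^{-\omega_0(\tau-\tau_1)/2}$ for $\tau\ge\tau_1$.
\end{lem}

\begin{proof}
Let $E=18e^{-\omega_0(\tau-\tau_1)/2}$, $H=\omega-\omega^2/(\omega+b')$, and $V=\la y'+H+E$.
Then, $\av V\le\omega+E$, and $p<V$ at time $\tau_1$ by \eqref{eq:rough}.
At a first touching point, $k\le\omega+E$. Therefore,
\[
kk'\le\min\{k,\omega\}k'+Ek'\le(k+k')H+Ek'.
\]
Because $\la\la'\le(k+k')\la y'$, we obtain $\dot p\le-kE<\dot V$, a contradiction.
\end{proof}

The same averages control the kernel $U$.

\begin{lem}\label{lem:U}
Let $h>0$, $\tau=\tau_1+h$, and $y\le7$.
\begin{itemize}
\item[(a)] If $k'\ge a'$ and $k'y'\le\la'$ on $[\tau_1,\tau]$, then $\av{U(\tau,\tau_1)}\ge\alpha h-7$, where $\alpha=\av y/\big((1+\omega h)\av{(\omega+a)^{-1}}\big)$.
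\item[(b)] If $k'\le b'$ and $\la'\le k'y'$ on $[\tau_1,\tau]$, then $U(\tau,\tau_1)\le\alpha(h+1/\omega)+7$, where $\alpha=\av y/\av{(\omega+b)^{-1}}$.
\end{itemize}
\end{lem}

\begin{proof}
For $r\in[\tau_1,\tau]$, let $\Gamma=\alpha(r-\tau_1)$.
In case (a), take $V=y'+(\Gamma a'-\alpha)/(\omega+a')$. Then, $\av V\ge\Gamma$, and
\[
\la'+k'(\av V-V)\ge k'\frac{\Gamma\omega+\alpha}{\omega+a'}\ge\frac{\alpha a'}{\omega+a'}=\partial_rV.
\]
Hence, $V-7\le U$ by the maximum principle.
In case (b), take $V=\Gamma+y'+\alpha/\omega-\alpha/(\omega+b')\ge0$. Then,
\[
\la'+k'(\av V-V)=\la'-k'y'+\frac{\alpha k'}{\omega+b'}\le\alpha=\partial_rV,
\]
so $U\le V$.
\end{proof}

\section{Logarithmic screening}\label{sec:screen}

From now on, we assume (A1)--(A3).
It suffices to prove Theorem \ref{thm:main} along subsequences of the following two types.
\begin{itemize}
\item[(I)] $n$ is constant. Then, $\mu$ converges weakly to the law $\mu_\infty$ of $\la(\xi)$, with $\xi$ uniform on $[-\pi,\pi]$.
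\item[(II)] $n\to\infty$. Then, $\varrho\to0$, and $\mu$ converges to $\mu_\infty=\delta_1$ because $\av{(\la-1)^2}=1/(2n)$.
\end{itemize}
In both cases, $\mu_\infty(\{0\})=0$. We write $\av\cdot_\infty$ for integration against $\mu_\infty$.

\subsection{The bottom of the spectrum}
For $|\xi|\le\pi/n$, we have $\la(\xi)\ge4d_n^2\xi^2/\pi^2$.
For $\pi/n\le|\xi|\le\pi$, the formula for the Dirichlet kernel gives $\la(\xi)\ge1/2$.
Hence, for large $N$, every nonzero eigenvalue satisfies
\[
\sqrt\la\ge s_{\min}:=\frac1{\varrho N}.
\]
We combine these bounds with the expansion of $\la(\xi)$ and count the points $2\pi j/N$ in an interval.
For every $\eta\in(0,1)$ and every sufficiently small $s_0$, depending only on $\eta$, we obtain
\begin{equation}\label{eq:count}
\big|\mu(\sqrt\la\le s)-\varrho s\big|\le\eta\varrho s+\frac1N\qquad\text{for }s\le s_0.
\end{equation}
In particular, $\mu(\sqrt\la\le s)\le3\varrho s$ for $s_{\min}\le s\le s_0$.

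\subsection{Relaxed limits}
Following the method of half-relaxed limits \cite{BP}, let $k_+(\la)$ and $k_-(\la)$ be the upper and lower limits of $k(\tau,\tilde\la)$ as $N\to\infty$, $\tau\to\infty$, and $\tilde\la\to\la$.
They are upper and lower semicontinuous, respectively, and $\la/7\le k_-\le k_+\le3$. For $\la>0$, define
\[
\theta=\frac{k_+}{k_-},\qquad M_+=\av{\frac\la{k_-}}_\infty,\qquad M_-=\av{\frac\la{k_+}}_\infty,\qquad\text{so that}\quad\frac13\le M_-\le M_+\le7.
\]
We use Fatou's lemma for weakly convergent measures: for uniformly bounded functions, the upper limit of their $\mu$-integrals is at most the $\mu_\infty$-integral of their upper relaxed limit, and similarly for lower limits.

Equation \eqref{eq:ric} reads $\dot P=(k+k')(F(k,k')-P)$, where
\[
F(x,x')=\frac{\la\la'+xx'}{x+x'}.
\]
For $\la+\la'>0$, let $F_+$ and $F_-$ be the maximum and the minimum of $F$ over $[k_-,k_+]\times[k'_-,k'_+]$.
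By \eqref{eq:rough}, $P$ is bounded and relaxes at a rate of at least $(\la+\la')/7$.
Hence, the relaxed limits of $P$ lie between $F_-$ and $F_+$. By Fatou's lemma,
\begin{equation}\label{eq:env}
\av{F_-(\la,\cdot)}_\infty\le k_-(\la)\le k_+(\la)\le\av{F_+(\la,\cdot)}_\infty\qquad\text{for }\la>0.
\end{equation}
Part (b) of the next lemma is a strict contraction property in Thompson's metric \cite{Th}.

\begin{lem}\label{lem:env}
Let $\la\in(0,2]$.
\begin{itemize}
\item[(a)] We have $k_+(\la)^2\le42\la$.
\item[(b)] If $\theta(\la)\ge\theta(\la')$ for $\mu_\infty$-a.e.\ $\la'$, then $\theta(\la)=1$.
\item[(c)] Suppose that $\theta\equiv1$, and write $k_*=k_\pm$. Then, $M_\pm=1$, and $F(k_*,k_*')<2k_*'$ for all $\la'\in(0,2]$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $F_+\le7\la+k_+k_+'/(k_++k_+')$. Thus, \eqref{eq:env} gives $k_+^2\av{1/(k_++k'_+)}_\infty\le7\la$, and $k_++k_+'\le6$.

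(b) For positive $\la,\la',x,x'$, a direct computation gives
\[
\Big|\frac{\partial\log F}{\partial\log x}\Big|+\Big|\frac{\partial\log F}{\partial\log x'}\Big|=\frac{x\,|x'^2-\la\la'|+x'\,|x^2-\la\la'|}{x\,(x'^2+\la\la')+x'\,(x^2+\la\la')}<1.
\]
If $\theta(\la)>1$, it follows that $F_+<\theta(\la)F_-$ for a.e.\ $\la'$.
Then, \eqref{eq:env} gives $k_+<\theta(\la)k_-$, which is absurd.

(c) Now \eqref{eq:env} reads $k_*=\av{F(k_*,k_*')}_\infty$; that is,
\begin{equation}\label{eq:stat}
\av{\frac{k_*}{k_*+k_*'}}_\infty=\frac\la{k_*}\av{\frac{\la'}{k_*+k_*'}}_\infty.
\end{equation}
We integrate in $\la$ and symmetrize in $(\la,\la')$.
The left-hand side gives $\frac12$, and the right-hand side gives $\frac12\av{\la/k_*}_\infty^2$. Hence, $M_\pm=1$.

By \eqref{eq:stat}, $\la/k_*=\Psi(k_*)$, where $\Psi(x)=\av{x/(x+k_*')}_\infty/\av{\la'/(x+k_*')}_\infty$ is strictly increasing.
Therefore, $k_*$ and $\la/k_*$ are strictly increasing in $\la$.
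Fix $\la'$ and let $P_*(\la)=F(k_*,k_*')$. The formulas
\[
P_*=\frac{k_*}{k_*+k_*'}\Big(\la'\frac\la{k_*}+k_*'\Big),\qquad\frac{P_*}\la=\frac{\la'+k_*'k_*/\la}{k_*+k_*'}
\]
show that $P_*$ increases and $P_*/\la$ strictly decreases.
Because $\av\la_\infty=1$, we get $k_*'=\av{P_*}_\infty>P_*(2)/2\ge P_*(\la)/2$.
\end{proof}

In case (II), part (b) gives $\theta(1)=1$ and then $\theta\equiv1$. By (c), $M_\pm=1$ and $k_*(1)=1$.
In case (I), the supremum of $\theta$ might be approached only as $\la\to0$, so we first need to study small $\la$.

\subsection{Induction over frequencies}
Fix $\ep\in(0,\frac12]$, and let $\eta=c\ep$, where $c$ is a small absolute constant.
In this subsection, $C$ denotes absolute constants.
Given $A_\pm\ge1$ and $s_0\in(0,\frac12)$, we define, for $s\le s_0$,
\[
c_\pm=(1\pm\ep)M_\pm,\qquad\ell_\pm(s)=A_\pm+\frac\varrho2\log\frac{s_0}s,\qquad\omega_\pm(s)=\frac{c_\pm s}{\ell_\pm(s)}.
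\]
Note that $\frac16\le c_\pm\le11$, that $\omega_\pm$ are increasing, and that $\omega_\pm(s/2)\le\omega_\pm(s)/2$.
Choose $\delta>0$ with $\av{\one_{\la>\delta}\,\la/k_+}_\infty>(1-\eta)M_-$. Given $\tau_0\ge2$, set
\[
a_0=\inf_{\tau\ge\tau_0}k,\qquad b_0=\sup_{\tau\ge\tau_0}k,\qquad y_+=\frac\la{a_0}\one_{\la>0},\qquad y_-=(1-\eta)\frac\la{b_0}\one_{\la>\delta}.
\]
Then, $y_\pm\le7$.
We claim that $A_\pm,s_0,\tau_0$ can be chosen, independently of $N$, so that \eqref{eq:count} and the following conditions hold for all large $N$:
\begin{gather}
\varrho\le\eta A_\pm,\qquad 7s^2<\eta\,\omega_-(s)\quad\text{and}\quad\omega_-(s)\le\eta\delta/7\quad\text{for }0<s\le s_0,\label{eq:P1}\\
\av{y_+}\le(1+\eta)M_+,\qquad\av{y_-}\ge(1-2\eta)M_-,\label{eq:P2}\\
\av{\frac{\one_{\sqrt\la>s_0}}{a_0}}\le\frac{A_-^2}{c_-},\qquad\av{\frac{\one_{\sqrt\la>s_0}}{11s_0+b_0}}\ge\frac{A_+^2}{c_+}.\label{eq:P3}
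\end{gather}
We take $s_0$ small first, and then $\tau_0$ and $N$ large. Condition \eqref{eq:P2} follows from Fatou's lemma.
In case (II), we take $A_\pm=1$. Then, \eqref{eq:P1} is clear, and the averages in \eqref{eq:P3} tend to $1$ and $1/(1+11s_0)$, while $c_\pm=1\pm\ep$.
In case (I), we take $A_+=1/\eta$ and $A_-=s_0^{-2/3}$.
Then, $s\ell_-(s)\le s_0^{1/3}+s_0$, which gives \eqref{eq:P1}.
The first average in \eqref{eq:P3} is $O(1/s_0)$ because $a_0\ge\la/7$.
The lower limit of the second one diverges as $s_0\to0$, by Lemma \ref{lem:env}(a) and $\av{\la^{-1/2}}_\infty=\infty$.
This proves the claim.

For $s\le s_0$, let
\[
(a_s,b_s)=\begin{cases}(a_0,b_0)&\text{if }\sqrt\la>s_0,\\ (\omega_-(\sqrt\la),\,\omega_+(\sqrt\la))&\text{if }s<\sqrt\la\le s_0,\\ (0,+\infty)&\text{if }\sqrt\la\le s.\end{cases}
\]

\begin{lem}\label{lem:sums}
For $s_{\min}\le s\le s_0$,
\begin{align}
\av{\frac1{\omega+a_s}}&\le(1+C\eta)\frac{\ell_-(s)^2}{c_-}+\frac{3\varrho s}\omega&&\text{if }\omega>0,\label{eq:Sa}\\
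\av{\frac1{\omega+b_s}}&\ge(1-C\eta)\frac{\ell_+(s)^2}{c_+}&&\text{if }0<\omega\le\omega_+(s).\label{eq:Sb}
\end{align}
\end{lem}

\begin{proof}
We have $\varrho\int_s^{s_0}\ell_\pm(v)\,dv/v=\ell_\pm(s)^2-A_\pm^2$.
The function $\ell_\pm(v)/v$ decreases, and its derivative is at most $2\ell_\pm(v)/v^2$ in absolute value.
We integrate by parts and use \eqref{eq:count}, together with $1/(Ns)\le\varrho\le\eta\ell_\pm(s)$. With $J=\{s<\sqrt\la\le s_0\}$, this gives
\[
\av{\one_J\frac{\ell_\pm(\sqrt\la)}{\sqrt\la}}=\ell_\pm(s)^2-A_\pm^2+O\big(\eta\ell_\pm(s)^2\big),\qquad\av{\frac{\one_J}\la}\le\frac{C\varrho}s.
\]
Now \eqref{eq:Sa} follows from \eqref{eq:P3} and $\mu(\sqrt\la\le s)\le3\varrho s$.
For \eqref{eq:Sb}, we use \eqref{eq:P3} and, on $J$, the inequality $1/(\omega+b_s)\ge1/b_s-\omega/b_s^2$.
The last term contributes at most $C\varrho\ell_+(s)\le C\eta\ell_+(s)^2$.
\end{proof}

Neither estimate uses any information on the modes below $s$. This is what allows an induction from high to low frequencies.

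\begin{pro}\label{pro:low}
There is $C_\ep$ such that, for large $N$ and $s_{\min}\le s\le s_0$,
\begin{align}
k(\tau,s^2)&\ge\omega_-(s)&&\text{for }\tau\ge\tau_0+6/(\eta\,\omega_-(s)),\label{eq:klow}\\
k(\tau,s^2)&\le\omega_+(s)&&\text{for }\tau\ge C_\ep s^{-1}\log^2(1/s).\label{eq:kup}
\end{align}
\end{pro}

\begin{proof}
Let $s_j=2^{-j}s_0$. In each step below, $\la=s^2$ with $s_{j+1}<s\le s_j$ and $s\ge s_{\min}$.

Suppose that $k\ge a_{s_j}$ for $\tau\ge\tau_j$, which is true for $j=0$.
With $\omega=\omega_-(s)$, estimates \eqref{eq:Sa}, \eqref{eq:P1}, and \eqref{eq:P2} give
\[
(1+\eta)\omega^2\av{\frac1{\omega+a_{s_j}}}\le(1+C\eta)c_-\la\le\la\av{y_-},
\]
provided $c$ is small.
On $\{\la'>\delta\}$, we have $k'\ge\delta/7\ge\omega/\eta$. Together with \eqref{eq:P1}, this gives the other hypotheses of Lemma \ref{lem:low} for $y=y_-$.
Hence, $k(\tau,\la)\ge\omega_-(s)$ for $\tau\ge\tau_j+2/(\eta\omega_-(s))$.
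The induction continues with $\tau_{j+1}=\tau_j+2/(\eta\omega_-(s_{j+1}))$.
Summing a geometric series, we get $\tau_j\le\tau_0+4/(\eta\omega_-(s_j))$, and \eqref{eq:klow} follows.

Next, suppose that $k\le b_{s_j}$ for $\tau\ge\tilde\tau_j$, which is true for $j=0$ with $\tilde\tau_0=\tau_0$.
Let $\omega=(1-\eta)\omega_+(s)$. Because $\ell_+(s)\le(1+\eta)\ell_+(s_j)$, estimate \eqref{eq:Sb} gives
\[
\omega^2\av{\frac1{\omega+b_{s_j}}}\ge(1-C\eta)c_+\la\ge\la\av{y_+}.
\]
We apply Lemma \ref{lem:up} with $y=y_+$ and $\omega_0=\omega_-(s)$, starting from the later of $\tilde\tau_j$ and the time in \eqref{eq:klow}.
After a further time $\frac2{\omega_-(s)}\log\frac{18}{\eta\omega_+(s)}$, we have $k(\tau,\la)\le\omega_+(s)$.
Thus, we may take $\tilde\tau_{j+1}=\tilde\tau_j+C_\ep s_j^{-1}\log^2(1/s_j)$. Summing over $j$ proves \eqref{eq:kup}.
\end{proof}

\begin{pro}\label{pro:theta}
In both cases, $\theta\equiv1$ and $M_\pm=1$.
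\end{pro}

\begin{proof}
Only case (I) remains.
By Proposition \ref{pro:low}, $\theta(s^2)\le\omega_+(s)/\omega_-(s)$ for $s<s_0$.
Here, $\varrho$ is constant, so $\ell_-(s)/\ell_+(s)\to1$ as $s\to0$.
Because $\ep$ is arbitrary, $\limsup_{\la\to0}\theta\le M_+/M_-$.

Suppose that $\Theta=\sup\theta>1$.
By Lemma \ref{lem:env}(b), this supremum is not attained.
Because $\theta$ is upper semicontinuous on $(0,2]$, it follows that $\Theta=\limsup_{\la\to0}\theta\le M_+/M_-$.
On the other hand, $\theta<\Theta$ everywhere, so $M_+=\av{\theta\la/k_+}_\infty<\Theta M_-$.
This is a contradiction. Lemma \ref{lem:env}(c) completes the proof.
\end{proof}

\subsection{Growth of the kernel}
Note that $\nu\to\infty$, that $h/\ell(h)^2$ is increasing, and that $\varrho/\ell(h)\le2/\log h$.
By (A3), we have $|\log(\nu/N)|\le C(1+\log\ell(N)+\log n)$. Because $\varrho/\ell(N)\le\min\{2/\log N,\,C/n\}$, we obtain
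\begin{equation}\label{eq:ell}
\ell(\nu t)/\ell(N)\to1\qquad\text{locally uniformly for }t>0.
\end{equation}
Because $\cT=\pi T\sqrt\kappa/s_{\min}$, it follows that, for some $C_0$ and all large $N$,
\begin{equation}\label{eq:horizon}
C_0\,\ell(h)/h\ge s_{\min}\qquad\text{for }1\le h\le\cT.
\end{equation}

\begin{pro}\label{pro:U}
For every $\ep>0$, there is $h_0$ such that, for large $N$, all $r\ge0$, and all $h\in[h_0,\cT]$,
\[
(1-\ep)\frac h{\ell(h)^2}\le\av{U(r+h,r)}\le\max_{\operatorname{supp}\mu}U(r+h,r)\le(1+\ep)\frac h{\ell(h)^2}.
\]
\end{pro}

\begin{proof}
It suffices to obtain the factors $1\pm C\ep$ with an absolute constant $C$.
We use the parameters of Proposition \ref{pro:low}, where now $c_\pm=1\pm\ep$.
If $1\le sh\le\log^6h$, then $|\ell_\pm(s)-\ell(h)|\le A_\pm-1+C_\ep\varrho\log\log h$ for large $h$.
In case (II), $A_\pm=1$, and in case (I), $\ell(h)\to\infty$.
Hence, for such $s$, we have $\ell_\pm(s)/\ell(h)\to1$ as $h\to\infty$, uniformly in $N$.

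For the lower bound, let $s=L\ell(h)/h$, where $L=\max\{C_0,144/\eta^2\}$.
For large $h$, we have $s_{\min}\le s\le s_0$ by \eqref{eq:horizon}, and \eqref{eq:klow} gives $k\ge a_s$ after time $\eta h$.
With $\omega=\eta/h$, estimate \eqref{eq:Sa} yields
\[
\av{\frac1{\omega+a_s}}\le(1+C\eta)\frac{\ell_-(s)^2}{1-\ep}+\frac{3L\varrho\,\ell(h)}\eta\le(1+C\ep)\ell(h)^2
\]
for large $h$.
We apply Lemma \ref{lem:U}(a) with $y=y_-$ on $[r+\eta h,r+h]$ and use \eqref{eq:Umon}.

For the upper bound, let $s=(\log h)^6/h$ and $h_1=h/\log^3h$.
For large $h$, we again have $s_{\min}\le s\le s_0$, and \eqref{eq:kup} gives $k\le b_s$ after time $h_1$.
Take $\omega=\omega_+(s)$, so that $1/\omega=o(h)$.
We apply Lemma \ref{lem:U}(b) with $y=y_+$ on $[r+h_1,r+h]$. By \eqref{eq:Sb} and \eqref{eq:Umon},
\[
U(r+h,r)\le(1+C\ep)\frac h{\ell(h)^2}+7+2h_1.
\]
The last two terms are $o(h/\ell(h)^2)$.
\end{proof}

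\section{Uniform estimates}\label{sec:unif}

The first multiplier in \eqref{eq:modes} lies in $[0,1]$.
The second one, $\chi$, is a difference of exponentially large terms. Here, we bound it uniformly in the frequency.

\begin{lem}\label{lem:two}
There is $\tau_*$ such that, for large $N$, we have $P(\tau,\la,\la')\le2k(\tau,\la')$ for all $\tau\in[\tau_*,\cT]$ and $\la,\la'\in\operatorname{supp}\mu$.
\end{lem}

\begin{proof}
We begin with small $\la'$. We claim that $k(\tau,\la')\le1/\tau+C\la'^{1/4}$.
If $\tau\le\la'^{-3/4}$ or $\la'=0$, this follows from Lemma \ref{lem:ric}. Otherwise, it follows from \eqref{eq:kup}.

By Proposition \ref{pro:U} with $\ep=\frac15$, we have $U(\tau,r)\le\frac32\av{U(\tau,r)}$ if $\tau-r\ge h_0$. Otherwise, $U(\tau,r)\le2h_0$.
We apply \eqref{eq:volt} to the solution $(\varphi,\varphi P)$ for the mode $\la'$, and we use the symmetry of $P$. For $\tau\ge h_0+2$, we obtain
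\[
P(\tau,\la,\la')\le\frac32k'+2h_0\la'\,\frac{\varphi(\tau)-\varphi(\tau-h_0)}{\varphi(\tau)}\le k'\Big(\frac32+14h_0\int_{\tau-h_0}^\tau k(r,\la')\,dr\Big).
\]
By the claim, there is $\delta_0>0$ such that the right-hand side is at most $2k'$ for $\la'\le\delta_0$ and large $\tau$.

For $\la'\ge\delta_0$, the upper relaxed limit of $P-2k'$ is at most $F_+-2k_*'$.
This is negative for $\la>0$, by Proposition \ref{pro:theta} and Lemma \ref{lem:env}(c).
It is also negative for $\la=0$, where $F_+\le k_*'$.
We conclude by the compactness of $[0,2]\times[\delta_0,2]$.
\end{proof}

\begin{pro}\label{pro:chi}
There is $C$ such that $|\chi(\tau)|\le C$ for large $N$, all $\tau\in[0,\cT]$, and all $\la\in\operatorname{supp}\mu$.
\end{pro}

\begin{proof}
If $\la=0$, then $\psi=1$ and $0\le\chi\le1$.
Otherwise, let $s=\sqrt\la$ and $\tau_\la=L\ell(2/s)/s$.
We fix $L$ so large that $\tau_\la\ge\max\{\tau_*,2/s\}$ and
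\begin{equation}\label{eq:damp}
k(\tau,\la)\ge1/\tau_\la\qquad\text{for }\tau\ge\tau_\la.
\end{equation}
This is possible by \eqref{eq:klow} with $\ep=\frac12$ if $s\le s_0$, and by \eqref{eq:rough} if $s>s_0$.

For $\tau\le\min\{\tau_\la,\cT\}$, Proposition \ref{pro:U} gives $\la U(\tau,0)\le C\la\tau_\la/\ell(\tau_\la)^2\le C/\tau_\la$.
The function $\psi$ is non-decreasing, because $\dot\psi$ solves a Volterra equation with non-negative data.
Hence, by \eqref{eq:volt} and \eqref{eq:Umon}, for these $\tau$,
\begin{equation}\label{eq:early}
0\le Z^\psi\le C\psi/\tau_\la,\qquad P\le1/\tau+C/\tau_\la.
\end{equation}
Gr\"onwall's inequality then gives $\psi\le C$ on the same interval.
If $\cT\le\tau_\la$, we conclude that $|\chi|\le\psi(\cT)\le C$.

Suppose that $\cT>\tau_\la$, and let $Y=Z^\psi-\psi P(\cdot,\la,\cdot)$. From \eqref{eq:ric} and \eqref{eq:lin},
\[
\dot Y=(k'-P)\av Y-k'Y,\qquad\partial_\tau\frac\psi\varphi=\frac{\av Y}\varphi.
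\]
By Lemma \ref{lem:two}, $|k'-P|\le k'$ on $[\tau_\la,\cT]$. Thus, $\max|Y|$ does not increase there.
By \eqref{eq:early}, it is at most $C/\tau_\la$.
For $\tau\ge\tau_\la$, we use \eqref{eq:damp} to get
\[
|\chi(\tau)|=\Big|\int_\tau^{\cT}\av{Y(r)}\frac{\varphi(\tau)}{\varphi(r)}\,dr\Big|\le\frac C{\tau_\la}\int_\tau^\infty e^{-(r-\tau)/\tau_\la}\,dr=C.
\]
For $\tau<\tau_\la$, we use the identity $\chi(\tau)=\psi(\tau)+(\chi(\tau_\la)-\psi(\tau_\la))\varphi(\tau)/\varphi(\tau_\la)$.
\end{proof}

\section{Discrete-to-continuum limit}\label{sec:limit}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First, we fix $j\in\Z$ and set $\la=\la_j$ and $\omega=2\pi|j|\sqrt{\keff}$.
By (A1) and (A3), $\nu^2\la/\ell(N)^2\to\omega^2$.
Proposition \ref{pro:U} and \eqref{eq:ell} then give
\[
Q_N(t,r):=\nu\la\av{U(\nu t,\nu r)}\to\omega^2(t-r),
\]
uniformly for $0\le r\le t\le T$.
Indeed, the convergence is uniform on $\{t-r\ge\ep\}$ for each $\ep>0$. On the complement, $Q_N\le C\nu^2\la\ep/\ell(\nu\ep)^2\le C_j\ep$ for large $N$.

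By \eqref{eq:volt}, both $\phi(t)=\psi(\nu t)$ and $\phi(t)=\varphi(\nu t)/\beta$ solve
\[
\phi_t(t)=\phi_t(0)+\phi(0)Q_N(t,0)+\int_0^tQ_N(t,r)\phi_t(r)\,dr.
\]
Their initial values $(\phi(0),\phi_t(0))$ are $(1,0)$ and $(1/\beta,1)$.
By Gr\"onwall's inequality, they converge uniformly to $\cosh\omega t$ and $\omega^{-1}\sinh\omega t$, respectively; the latter means $t$ if $\omega=0$.
Consequently, for $\tau=\nu(T-t)$ and uniformly in $t$,
\begin{equation}\label{eq:mult}
\frac{\varphi(\tau)}{\varphi(\cT)}\to\frac{\sinh\omega(T-t)}{\sinh\omega T},\qquad\chi(\tau)\to\frac{\sinh\omega t}{\sinh\omega T}.
\end{equation}

Next, we sum over the modes.
We index the normalized discrete Fourier coefficients by $-N/2<j\le N/2$ and extend them by zero.
By Parseval's identity, step functions on the grids $\frac1N\Z$ converge in $L^2(0,1)$ if and only if these coefficients converge in $\ell^2(\Z)$ to the Fourier coefficients of the limit.
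Because $X_0$ and $X_T$ are monotone, the step functions of $q^0$ and $q^T$ converge in $L^2$ to $X_0-z$ and $X_T-z$.
The multipliers in \eqref{eq:modes} are uniformly bounded by Proposition \ref{pro:chi}, and they converge for each $j$ by \eqref{eq:mult}.
Hence, $\E X_N(\cdot,t)\to X^{\keff}(\cdot,t)$ in $L^2$, uniformly in $t$.
The fluctuation $\tilde q=q-\E q$ solves $d\tilde q=-\nu k(\tau,\Lambda)\tilde q\,dt+\sigma\,dW$.
Because $k\ge0$, It\^o's formula gives $\frac1N\E|\tilde q|^2\le\sigma^2T$. This proves \eqref{eq:main}.

Finally, suppose that $\sigma=0$ and that the densities are positive and Lipschitz.
Then, $\partial_zX_0$ and $\partial_zX_T$ are positive and Lipschitz, so their Fourier series converge absolutely.
The rescaled gaps $N(x_i^0-x^0_{i-1})$ and $N(x_i^T-x^T_{i-1})$ are their cell averages.
Cell averaging multiplies the $j$-th term of each series by a factor that has modulus at most $1$ and tends to $1$.
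The evolution then multiplies that term by the corresponding multiplier in \eqref{eq:modes}, at $\la=\la(2\pi j/N)$; for $j=0$, the two multipliers add up to $1$.
Thus, \eqref{eq:gaps} follows from \eqref{eq:mult} and Proposition \ref{pro:chi} by dominated convergence.
By the maximum principle, $X^{\keff}_z$ has a positive lower bound, so all gaps are positive for large $N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
If $\vartheta<\infty$, then $n\to\infty$ and $d_n/n\to1/\sqrt6$. If $\vartheta=\infty$, then $\ell(N)\to\infty$.
In both cases, (A3) holds with the stated $\keff$.

If $n/\log N$ does not tend to infinity, then $\keff<\kappa$ along a subsequence.
Suppose that $m^{\keff}=m^\kappa$.
For $0<t<T$, the functions $X^{\keff}(\cdot,t)$ and $X^\kappa(\cdot,t)$ are quantile functions of the same positive density, so they differ by a shift in $z$.
They have the same mean by \eqref{eq:X}, so the shift is zero.
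Subtracting their equations gives $(\kappa-\keff)X^\kappa_{zz}=0$, and thus $m_0$ and $m_T$ are uniform.

The open-loop statement follows from Subsection \ref{sub:open} and the Parseval argument above.
\end{proof}

\begin{rem}
All the estimates are uniform in $\beta\ge0$.
If $\beta\to\bar\beta<\infty$, the same proof gives \eqref{eq:main} with the terminal condition $X_t+\bar\beta(X-X_T)=0$ for the limit.
For $\bar\beta=0$, this is the usual MFG with $u(\cdot,T)=0$. Hence, screening is not caused by the planning constraint.
\end{rem}

\begin{rem}
The cost \eqref{eq:G} is singular at $\rho=0$, which the assumptions of \cite{DDGR} exclude, and it is bounded as $\rho\to\infty$.
The equilibrium above does not rely on either feature.
Let $n=1$ in the setting of \eqref{eq:gaps}, so that the densities $R_i^\pm$ stay in some interval $[\rho_1,\rho_2]\subset(0,\infty)$.
A deviation by agent $i$ changes the state by a vector that is even about $i$, and so it leaves $x_{i+1}-x_{i-1}$ unchanged.
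If the agent stays between its neighbors, then $R_i^\pm\ge\rho_1/2$.
Therefore, from the given initial state and against such deviations, the same feedbacks form an equilibrium for every cost $\tilde G$ with $\tilde G\ge G$ on $[\rho_1/2,\infty)$ and $\tilde G=G$ on $[\rho_1,\rho_2]$.
We make no uniqueness claim for these modified costs.
\end{rem}

\section{Conclusion}

We identified the limit of the closed-loop equilibria of a one-dimensional particle game with local interactions, for all initial and terminal measures and every range $n=o(N)$.
The limit is a planning problem with the coupling constant $\lim\kappa/\ell(N)^2$.
It agrees with the open-loop limit precisely when each agent interacts with many more than $\log N$ neighbors.

The proof uses that $G$ is quadratic in the spacing, which reduces the Nash system to \eqref{eq:ric}.
For a general $G$, or with a potential, the closed-loop limit remains open.
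The Dyson game \cite{CCP}, in which the correction is a constant factor, suggests that the amount of screening depends on the cost.
Rates of convergence in Theorem \ref{thm:main} are also left open.

\end{document}
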